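# Ellipsoidal tube design versus arbitrary feedback: a sharp bound for independent time-varying uncertainty blocks

Claude

*Autonomous unpublished manuscript*

**Summary.** Ellipsoidal tube model predictive control (MPC) starts from an offline linear matrix inequality (LMI), which selects a contractive ellipsoid and a linear gain. This work determines how much robustness that step can lose against an arbitrary causal controller. The systems are linear and discrete-time, and their uncertainty consists of $\delta$ independent, real, memoryless, time-varying full blocks. Suppose that some controller achieves the exponential rate $\lambda$. It is shown that, after the uncertainty is reduced by a factor $\kappa\ge1$, the best rate $\rho$ certified by the LMI satisfies
$$\rho^2\le\lambda^2\left(1+C\,\frac{\ln(1+\delta/\kappa)}{\kappa^2}\right).$$
The constant $C$ is universal, so the numbers of states and inputs and the block sizes play no role. Two families of examples show that the inequality is sharp, up to the value of $C$, for every $\delta\ge1$ and $\kappa\ge1$. This also gives the exact order of the worst-case loss in tolerable uncertainty. At a fixed rate, the loss grows as $\sqrt{\ln\delta}$.

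**Keywords:** Robust model predictive control, ellipsoidal sets, linear fractional transformations, quadratic stabilization, nonlinear feedback, conservatism

## 1 Introduction

Robust model predictive control (MPC) enforces constraints for every realization of an uncertain model. Tube MPC does so by enclosing the predicted states in sets, whose shape and feedback law are usually fixed offline [2]. The shape must be contractive under the feedback law. The offline step therefore limits the uncertainty that the controller can handle, whatever the prediction horizon.

Contractive polytopes with nonlinear feedback can approach the best achievable robustness [3]. However, their complexity is hard to control, and even verifying the control invariance of a polytope is coNP-complete [4]. Ellipsoids with linear feedback can instead be designed by semidefinite programming [5, 6]. Parsi, Iannelli and Smith [1] built a scalable tube MPC scheme on this basis, for block-structured linear fractional uncertainty. Their offline problem makes three simplifications: the set is an ellipsoid, the feedback is linear, and the uncertainty is treated by the S-procedure. They do not quantify what these simplifications cost.

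Each simplification has been studied separately. For a fixed closed loop, an ellipsoid can lose a factor $\sqrt{n_x}$ in the contraction rate, where $n_x$ is the system order, and this is tight for general sets of matrices [7, 8]. The matrix cube theorems [9, 10] bound the loss of the S-procedure, but only relative to quadratic stability. Nonlinear feedback can succeed where linear feedback fails [11, 12]; see [13] for a recent result on constant uncertainty. These examples give no upper bound on its advantage. Scaled small-gain tests are exact for time-varying *dynamic* uncertainty [14], which is a larger class than the memoryless one in [1]. For memoryless gains, Megretski proposed a route to an order-independent bound on the conservatism of the circle criterion, and it was shown to fail [15, 16].

In this work, the three simplifications are assessed together. The benchmark is the best causal controller, which may be nonlinear, have unlimited memory and observe all past values of the uncertainty. It covers every exponentially stabilizing MPC scheme, with any tube shape and any computational cost. The uncertainty blocks are independent and full, as in [1]. Repeated scalar blocks are not covered.

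There are three main conclusions.

1. The offline LMI approximates the best achievable rate within the factor $(5.3+8.6\ln\delta)^{1/2}$, where $\delta$ is the number of blocks. To our knowledge, no bound independent of the system order was previously available against nonlinear controllers.
2. The trade-off between rate and uncertainty size is determined up to universal constants. If some controller achieves a rate $\lambda\in[\frac12,1)$ and $L=1/(1-\lambda)$, the worst-case loss in tolerable uncertainty has the order
$$\Gamma(\delta,L):=\begin{cases}(\delta L)^{1/3}, & \delta\le\sqrt L,\\[2pt] \sqrt{L\ln(e\delta/\sqrt L)}, & \delta>\sqrt L.\end{cases}\tag{1}$$
3. For symmetric constraints and disturbances that enter only the state equation, any symmetric contractive convex body makes the offline problem of [1] feasible, after a quantified reduction of the uncertainty and the disturbance.

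The proof reads a dual solution of the LMI as a Gaussian vector, as in [9, 10]. The passage from a general norm to a weighted Euclidean norm has a precedent, for a single linear operator, in [17]. The main new step is Proposition 4, which shows that a state-dependent amount of Gaussian smoothing costs only its average. It uses the energy decrease familiar from Gauss–Seidel iterations, and was suggested in part by the mass-splitting process in [18].

### 1.1 Notation and background lemmas

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The symbol $\xi$ denotes a standard Gaussian vector of appropriate length. For functions on $\mathbb R^m$, we write $\mathbb E\chi=\mathbb E\chi(\xi)$ and $\langle\chi,\varphi\rangle=\mathbb E[\chi\varphi]$. The even functions with $\mathbb E\chi^2<\infty$ form the Hilbert space $L^2_e$. The constants $C,C_0,C_1,\dots$ are universal. The following lemmas are standard, and Appendix A.1 recalls their justification.

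**Lemma 1** (Elimination [19]). *Let $Q\succ0$ and $W\succ0$. If $W-ZQZ^\top$ is positive definite on $\ker E^\top$, then $(Z+EK)Q(Z+EK)^\top\prec W$ for some $K$.*

**Lemma 2.** *Let $W$ be a matrix and $y$ a vector.*

1. *$\mathbb E\|y+W\xi\|\ge\mathbb E\|W\xi\|\ge\sqrt{2/\pi}\,\|W\|_F$.*
2. *If $\|W\|_F\ge1$, then $\Pr(\|W\xi\|\le s)\le\sqrt e\,s$ for all $s>0$.*
3. *For scalars $\alpha,s$ and $p\ge2$, $\;\|\alpha+s\xi_1\|_{L^p}^2\le\alpha^2+(p-1)s^2$.*

**Lemma 3** (Mehler operators [20]). *For a square matrix $S$ with $\|S\|\le1$, let*
$$(\mathcal T_S\chi)(z):=\mathbb E\,\chi\big(Sz+(I-SS^\top)^{1/2}\xi\big).$$
*Then $\mathcal T_S$ preserves order and means. It maps the span of the Hermite polynomials of degree $n$ into itself, with norm at most one. If $S=\vartheta I$, it acts on this span as multiplication by $\vartheta^n$.*

## 2 Problem formulation

The systems under study are
$$x_{k+1}=Ax_k+Bu_k+B_pp_k+B_ww_k,\qquad q_k=C_qx_k+D_uu_k,\qquad p_k=\Delta_kq_k,\tag{2}$$
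with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The matrix $\Delta_k$ varies arbitrarily in
$$\mathcal D_r:=\{\operatorname{diag}\{\Delta^1,\dots,\Delta^\delta\}\;:\;\|\Delta^j\|\le r\}.$$
The blocks are real, of any size, and possibly rectangular. We call $r>0$ the uncertainty radius. The columns of $B_p$ and the entries of $q$ that belong to block $j$ are denoted by $B_j$ and $q^j$. A block-diagonal weight on $\Delta$ can be absorbed into $B_p$. The disturbance is needed only in Corollary 2, and $w_k=0$ in all other results.

A *policy* for a given initial state is a sequence of arbitrary maps $u_k=\pi_k(\Delta_0,\dots,\Delta_{k-1})$. Every causal state or output feedback induces a policy.

**Definition 1.** The *optimal rate* $\lambda_\star(r)$ is the infimum of all $\lambda>0$ with the following property. For every $x_0$ there are a policy and a constant $c$ such that $\|x_k\|\le c\lambda^k$ for all $k$ and all sequences in $\mathcal D_r$.

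Policies can be rescaled with the initial state. A constrained controller that achieves a rate $\lambda$ only near the origin therefore also shows that $\lambda_\star(r)\le\lambda$.

To state the ellipsoidal design, let
$$Z_K:=\begin{bmatrix}A+BK\\ C_q+D_uK\end{bmatrix},\qquad T:=\operatorname{diag}\{t_1I,\dots,t_\delta I\},$$
where $T$ is partitioned like $q$. Let $\|w_k\|\le\bar w$, and let $(x,u)$ be constrained to a compact polytope $\mathcal C$ with the origin in its interior. After a Schur complement, the offline problem of [1] asks for $Q\succ0$, $K$ and positive $t_j,\tau_1,\tau_3$ such that
$$\begin{gathered}\tau_1^{-1}Z_KQZ_K^\top\preceq\operatorname{diag}\Big\{Q-r^2\sum_jt_jB_jB_j^\top-\tau_3^{-1}\bar w^2B_wB_w^\top,\;T\Big\},\qquad\tau_1+\tau_3\le1,\\ (x,Kx)\in\mathcal C\quad\text{whenever }x^\top Q^{-1}x\le1.\end{gathered}\tag{3}$$
Dropping the disturbance and the constraints, writing $\tau_1=\rho^2$ and rescaling the $t_j$ leaves
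$$Z_KQZ_K^\top\preceq\operatorname{diag}\{W_\rho,\,T\},\qquad W_\rho:=\rho^2Q-r^2\sum_jt_jB_jB_j^\top.\tag{4}$$
For fixed $\rho$, this is equivalent to an LMI in $(Q,KQ,t)$.

**Definition 2.** The *ellipsoidal rate* $\rho_E(r)$ is the infimum of all $\rho>0$ for which (4) holds with some $Q\succ0$, $K$ and $t_j>0$. The *ellipsoidal radius* is $r_E:=\sup\{r:\rho_E(r)<1\}$.

The function $\rho_E$ is nondecreasing, and (3) is infeasible for $r>r_E$. Multiplying (4) by $[\,I\;\;B_p\Delta\,]$ and its transpose shows that every closed-loop matrix $A_\Delta$ satisfies $A_\Delta QA_\Delta^\top\preceq\rho^2Q$. Hence
$$\lambda_\star(r)\le\rho_E(r).\tag{5}$$
The goal is the best possible converse of (5).

## 3 Components of the analysis

This section turns the failure of (4) and the success of some policy into two inequalities for one seminorm. It then develops the tool used to compare them.

### 3.1 Certificates of infeasibility

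A *certificate* for $(\rho,r)$ consists of a nonzero $X\in\mathbb R^{n_x\times d}$, a matrix $S\in\mathbb R^{d\times d}$ and a matrix $G$ with row blocks $G_1,\dots,G_\delta$, such that
$$\begin{bmatrix}A&B\\ C_q&D_u\end{bmatrix}^\top\begin{bmatrix}XS\\ G\end{bmatrix}=\begin{bmatrix}\rho X\\0\end{bmatrix},\qquad\|S\|\le1,\qquad\|G_j\|_F\le r\|B_j^\top X\|_F.\tag{6}$$

**Proposition 1.** *Let $\rho>0$. If a certificate for $(\rho,r)$ exists, then $\rho\le\rho_E(r)$. If $\rho<\rho_E(r)$, then a certificate exists.*

*Proof.* Let (6) hold, and let (4) hold with the rate $\rho'$, so that $W_{\rho'}\succeq0$. Multiply (4) on the right by $\left[\begin{smallmatrix}XS\\G\end{smallmatrix}\right]$ and on the left by its transpose, and take the trace. Using $SS^\top\preceq I$,
$$\rho^2\operatorname{tr}(X^\top QX)\le\operatorname{tr}(X^\top W_{\rho'}X)+\sum_jt_j\|G_j\|_F^2\le\rho'^2\operatorname{tr}(X^\top QX).$$
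Thus $\rho\le\rho'$.

Now let $\rho<\rho_E(r)$ and $\mathcal N:=\ker[\,B^\top\;D_u^\top]$. By Lemma 1, no symmetric $Q$ and vector $t$ satisfy
$$\operatorname{diag}\{W_\rho,T\}-Z_0QZ_0^\top\succ0\ \text{ on }\mathcal N,\qquad W_\rho\succ0,\qquad t_j>0,$$
since the last two conditions imply $Q\succ0$. All three expressions are linear in $(Q,t)$. By separation, there are multipliers $Y_1\succeq0$ with range in $\mathcal N$, $Y_2\succeq0$ and $\nu_j\ge0$, not all zero, whose combined pairing with these expressions vanishes identically.

Factor $Y_1=\left[\begin{smallmatrix}F\\G'\end{smallmatrix}\right]\left[\begin{smallmatrix}F\\G'\end{smallmatrix}\right]^\top$, so that $B^\top F+D_u^\top G'=0$. Set $X:=A^\top F+C_q^\top G'$ and $\Sigma:=FF^\top+Y_2$. The coefficients of $Q$ and $t_j$ give
$$XX^\top=\rho^2\Sigma,\qquad\|G_j'\|_F^2+\nu_j=r^2\operatorname{tr}(B_j^\top\Sigma B_j).$$
If $X$ were zero, all multipliers would be zero. Since $\rho^2FF^\top\preceq XX^\top$, we have $\rho F=XS$ for some $S$ with $\|S\|\le1$. Then $(X,S,\rho G')$ satisfies (6). $\square$

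### 3.2 Reformulation of arbitrary controllers

The next statement is a converse Lyapunov theorem of a standard type [3]. Its proof is given in Appendix A.2.

**Proposition 2.** *If $\lambda>\lambda_\star(R)$, there is a norm $N$ such that every $x$ admits an input $u$ with*
$$N\big(Ax+Bu+B_p\Delta(C_qx+D_uu)\big)\le\lambda N(x),\qquad\forall\Delta\in\mathcal D_R.$$

The input may depend on $x$ in any way. Pairing the dynamics with a certificate removes this dependence from the problem.

**Proposition 3.** *Let $\kappa>0$, $\eta:=1/\kappa$, $0<\rho<\rho_E(r)$ and $\lambda>\lambda_\star(\kappa r)$. Then, for some $d$, there exist*

- *a matrix $S\in\mathbb R^{d\times d}$ with $\|S\|\le1$, and a nonzero seminorm $\psi$ on $\mathbb R^d$;*
- *at most $\delta$ pairs of functions of the form*
$$\beta_j(z)=\|\hat B_jz\|,\quad\gamma_j(z)=\|\hat G_jz\|,\qquad\|\hat B_j\|_F=1,\quad\|\hat G_j\|_F\le1;\tag{7}$$
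- *a family $\mathcal P$ of pairs $(\ell,\mu)$, where $\ell$ is a linear function and $\mu$ a nonnegative vector;*

*such that, for all $z\in\mathbb R^d$,*
$$\rho\,\psi(z)\le\sup_{(\ell,\mu)\in\mathcal P}\Big[\ell(Sz)+\eta\sum_j\mu_j\gamma_j(z)\Big],\tag{8}$$
$$|\ell(z)|+\sum_j\mu_j\beta_j(z)\le\lambda\,\psi(z),\qquad\forall(\ell,\mu)\in\mathcal P.\tag{9}$$

*Proof.* Take a certificate from Proposition 1, and the norm from Proposition 2 with $R=\kappa r$. Define $\psi(z):=\max_{N(x)\le1}x^\top Xz$, which is nonzero because $X\ne0$. Let $\sigma_j:=\|B_j^\top X\|_F$. Blocks with $\sigma_j=0$ have $G_j=0$ and are discarded. For the others, set $\hat B_j:=B_j^\top X/\sigma_j$ and $\hat G_j:=G_j/(r\sigma_j)$.

For each $x$ with $N(x)\le1$, take $u$ from Proposition 2 and write $y=Ax+Bu$, $q=C_qx+D_uu$. The family $\mathcal P$ consists of the pairs
$$\ell(z):=y^\top Xz,\qquad\mu_j:=R\sigma_j\|q^j\|.$$
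By (6),
$$\rho\,x^\top Xz=y^\top XSz+q^\top Gz\le\ell(Sz)+\eta\sum_j\mu_j\gamma_j(z),$$
which gives (8).

Next, $(y+B_p\Delta q)^\top Xz\le\lambda\psi(z)$ for all $\Delta\in\mathcal D_R$. The blocks are independent and full, so the maximum of the left side is $\ell(z)+\sum_j\mu_j\beta_j(z)$. Applying this to $z$ and $-z$ gives (9). $\square$

### 3.3 State-dependent smoothing

If $\eta\gamma_j(z)\le\beta_j(Sz)$ held everywhere, then (8) and (9) would give $\rho\le\lambda$. However, (7) compares these functions only in the mean square. The remedy is to add Gaussian noise near the zeros of $\beta_j$, and to bound the cost of doing so.

For $\eta>0$, define $\vartheta:=(1+\eta^2)^{-1/2}$ and $\mathcal M:=\vartheta^{-1}\mathcal T_{\vartheta I}$. For a seminorm $v$, homogeneity and Jensen's inequality give
$$(\mathcal Mv)(z)=\mathbb E\,v(z+\eta\xi)\ge v(z).\tag{10}$$
The following lemma, proved in Appendix A.3, shows how much smoothing is needed.

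**Lemma 4.** *Let $\eta\le\frac14$. Consider at most $\delta$ pairs of the form (7), and let $\omega_j:=(\beta_j^2/2+\eta^2\gamma_j^2)^{1/2}$. There is an even measurable function $a\ge0$ such that*
$$(1+a)\,\omega_j\le\beta_j+a\,\mathcal M\omega_j\quad\forall j,\qquad\qquad\mathbb Ea\le C_0\ln(1+\delta\eta).$$

The weight $a$ may be concentrated exactly where $\mathcal Mv-v$ is large, so a direct average does not give a sharp estimate. The next proposition shows that the cost is nevertheless governed by $\mathbb Ea$.

**Proposition 4.** *Let $v$ be a nonzero seminorm, $\|S\|\le1$ and $\theta>0$. Let $a\ge0$ be even and measurable with $\mathbb Ea\le\tau$, where $0<\eta^2\tau\le\frac14$. If*
$$(1+a)\,v\le\theta\,\mathcal T_Sv+a\,\mathcal Mv,\tag{11}$$
*then $1/\theta\le1+8\eta^2\tau$.*

*Proof.* By (10), inequality (11) remains true when $a$ is replaced by $a+\tau$. Let $V$ be multiplication by $1/(a+\tau)$, which is bounded on $L^2_e$. Set $\mathcal H:=I-\mathcal M$ and $\mathcal E(\chi):=\langle\chi,\mathcal H\chi\rangle$. Then (11) yields
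$$(V+\mathcal H)v\le\theta V\mathcal T_Sv.\tag{12}$$

By Lemma 3, $\mathcal H$ has the eigenvalue $-b$ on constants, where $b:=\vartheta^{-1}-1\le\eta^2/2$. Its eigenvalue in degree $n\ge2$ is $1-\vartheta^{n-1}\ge1-\vartheta$. Thus, for $\chi\in L^2_e$,
$$\mathcal E(\chi)\ge-b(\mathbb E\chi)^2+(1-\vartheta)\operatorname{Var}\chi,\qquad\mathcal E(\mathcal T_S\chi)\le\mathcal E(\chi),\qquad\langle\chi,V\chi\rangle\ge\frac{(\mathbb E\chi)^2}{2\tau}.\tag{13}$$
The last bound is the Cauchy–Schwarz inequality. Since $b\le1/(8\tau)$, the bounded self-adjoint operator $V+\mathcal H$ is coercive on $L^2_e$, and hence invertible.

Its inverse preserves order. Indeed, suppose $(V+\mathcal H)\chi\le0$, and split $\chi=\chi_+-\chi_-$ into positive and negative parts. Then
$$0\ge\langle\chi_+,(V+\mathcal H)\chi\rangle=\langle\chi_+,(V+\mathcal H)\chi_+\rangle+\langle\chi_+,\mathcal M\chi_-\rangle.$$
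The last term is nonnegative, so coercivity forces $\chi_+=0$.

Define
$$\chi_0:=v,\qquad\chi_{k+1}:=(V+\mathcal H)^{-1}V\mathcal T_S\chi_k,\qquad m_k:=\mathbb E\chi_k.$$
By (12) and induction, $v\le\theta^n\chi_n$. Therefore
$$0<m_0\le\theta^nm_n.\tag{14}$$

It remains to bound the growth of $m_n$. Let $h_k:=\chi_{k+1}-\mathcal T_S\chi_k$. Then $\mathcal H\chi_{k+1}=-Vh_k$ and $\mathbb Eh_k=m_{k+1}-m_k$. Using (13),
$$\begin{aligned}\mathcal E(\chi_k)\ge\mathcal E(\chi_{k+1}-h_k)&=\mathcal E(\chi_{k+1})+2\langle h_k,Vh_k\rangle+\mathcal E(h_k)\\&\ge\mathcal E(\chi_{k+1})+\frac{(m_{k+1}-m_k)^2}{2\tau}.\end{aligned}$$
Moreover, $\mathcal E(\chi_0)\le0$ by (10), and $\mathcal E(\chi_n)\ge-bm_n^2$ by (13). Summing over $k<n$ gives
$$(m_n-m_0)^2\le n\sum_{k<n}(m_{k+1}-m_k)^2\le2n\tau b\,m_n^2\le n\eta^2\tau\,m_n^2.$$
Choose $n:=\lfloor1/(4\eta^2\tau)\rfloor$, which is at least $1/(8\eta^2\tau)$. Then $m_n\le2m_0$, and (14) gives $1/\theta\le2^{1/n}\le1+1/n\le1+8\eta^2\tau$. $\square$

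## 4 Conservatism of the ellipsoidal design

### 4.1 Contraction rate

The results are expressed through the function
$$\Phi(\delta,\kappa):=\frac{\ln(1+\delta/\kappa)}{\kappa^2}.$$

**Theorem 1.** *Every system (2) with at most $\delta$ independent full blocks satisfies, for all $r>0$,*
$$\rho_E(r)^2\le\lambda_\star(\kappa r)^2\left(1+\frac{\pi e}{2}\,\frac{1+2\ln\delta}{\kappa^2}\right),\qquad\forall\kappa>0,\tag{15}$$
$$\rho_E(r)^2\le\lambda_\star(\kappa r)^2\,\big(1+C\,\Phi(\delta,\kappa)\big),\qquad\forall\kappa\ge1,\tag{16}$$
*where $C\ge1$ is a universal constant.*

*Proof.* We may assume $\rho_E(r)>0$. Fix $0<\rho<\rho_E(r)$ and $\lambda>\lambda_\star(\kappa r)$, and take the objects of Proposition 3. It suffices to prove the bounds for $\rho$ and $\lambda$.

*Proof of (15).* Let $s(z):=\eta\sqrt{\pi/2}\,\max_j\gamma_j(z)$, where an empty maximum is zero. By Lemma 2(1),
$$\mathbb E\beta_j\big(Sz+s(z)\xi\big)\ge\eta\gamma_j(z).$$
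Evaluating (9) at $Sz+s(z)\xi$, averaging and using (8) gives
$$\rho\,\psi(z)\le\lambda\,\mathbb E\,\psi\big(Sz+s(z)\xi\big).$$
Choose $z_0$ with $\psi(z_0)>0$, and let $z_{k+1}:=Sz_k+s(z_k)\xi_k$ with independent standard Gaussian vectors $\xi_k$. Then $(\rho/\lambda)^k\psi(z_0)\le\mathbb E\psi(z_k)$.

Set $p:=2+2\ln\delta$ and $M_k:=\max_{\|c\|\le1}\|c^\top z_k\|_{L^p}$. Minkowski's inequality in $L^{p/2}$, applied to the rows of $\hat G_j$, gives $\|\gamma_j(z_k)\|_{L^p}\le M_k$. Hence
$$\|s(z_k)\|_{L^p}^2\le\tfrac\pi2\eta^2\delta^{2/p}M_k^2\le\tfrac{\pi e}2\eta^2M_k^2.$$
Apply Lemma 2(3) conditionally on $z_k$, and then Minkowski's inequality again. This gives
$$M_{k+1}^2\le M_k^2+(p-1)\|s(z_k)\|_{L^p}^2\le\Big(1+\tfrac{\pi e}2(1+2\ln\delta)\eta^2\Big)M_k^2.$$
Since $\mathbb E\psi(z_k)$ is at most a fixed multiple of $M_k$, taking $k$-th roots and letting $k\to\infty$ proves (15).

*Proof of (16).* Let $\Lambda:=\ln(1+\delta\eta)$ and $\tau:=C_0\Lambda$. Suppose first that $\kappa<4$ or $\eta^2\tau>\frac14$. In both cases $\kappa^2\le C_2\Lambda$, because $\kappa<4$ implies $\Lambda\ge\ln\frac54$. Then
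$$1+2\ln\delta\le1+2\ln\kappa+2\Lambda\le\kappa^2+2\Lambda\le(C_2+2)\Lambda,$$
and (16) follows from (15).

Now suppose $\eta\le\frac14$ and $\eta^2\tau\le\frac14$. Work on $\mathbb R^{2d}$ with $z=(z',z'')$, and let $U:=[\,S\;\;(I-SS^\top)^{1/2}]$, so that $UU^\top=I$. The functions $\beta_j(Uz)$ and $\gamma_j(z')$ again have the form (7). Let $\omega_j$ and $a$ be given by Lemma 4 for these functions, and define
$$v_{\ell,\mu}(z):=|\ell(Uz)|+\sum_j\mu_j\omega_j(z),\qquad v:=\sup_{(\ell,\mu)\in\mathcal P}v_{\ell,\mu}.$$
The family $\mathcal P$ is bounded by (9), so $v$ is a finite seminorm. Lemma 4, (10) and (9) give
$$(1+a)v_{\ell,\mu}\le\lambda\,\psi\circ U+a\,\mathcal Mv_{\ell,\mu}\le\lambda\,\psi\circ U+a\,\mathcal Mv.\tag{17}$$
Also, $\omega_j(z)\ge\eta\gamma_j(z')$ and $\mathbb E|\ell(U(z',\xi))|\ge\ell(Sz')$. By (8),
$$\rho\,\psi(z')\le\mathbb E\,v(z',\xi).\tag{18}$$
In particular, $v\ne0$.

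For $\tilde S:=\left[\begin{smallmatrix}U\\0\end{smallmatrix}\right]$ we have $(\mathcal T_{\tilde S}v)(z)=\mathbb E\,v(Uz,\xi)$. Thus (18) implies $\rho\,\psi\circ U\le\mathcal T_{\tilde S}v$. Taking the supremum in (17) now gives (11) for $\tilde S$, with $\theta=\lambda/\rho$. By Proposition 4,
$$\rho^2/\lambda^2\le(1+8\eta^2\tau)^2\le1+32\eta^2\tau=1+32C_0\Phi(\delta,\kappa).\qquad\square$$

**Remark 1.** Setting $\kappa=1$ in (15) and using (5) gives
$$\lambda_\star(r)\le\rho_E(r)\le(5.3+8.6\ln\delta)^{1/2}\,\lambda_\star(r).$$
The constant $C$ in (16) is much larger and has not been optimized. The purpose of (16) is its dependence on $\delta$ and $\kappa$, which the next theorem shows to be exact.

**Theorem 2.** *For every $\delta\ge1$ and $\kappa\ge1$, there is a system (2) with at most $\delta$ scalar blocks such that*
$$\rho_E(1)\ge1,\qquad\lambda_\star(\kappa)^2\le\Big(1+\tfrac1{384}\Phi(\delta,\kappa)\Big)^{-1}.$$

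The systems are constructed in Sections 5.1 and 5.2.

### 4.2 Uncertainty radius and offline feasibility

**Corollary 1.** *Let $\lambda\in[\frac12,1)$ and $L:=1/(1-\lambda)$. Let $\Gamma=\Gamma(\delta,L)$ be given by (1), and let $C_1:=\sqrt C$.*

1. *If a system with at most $\delta$ blocks satisfies $\lambda_\star(R)\le\lambda$, then $\rho_E\big(R/(C_1\Gamma)\big)<\sqrt\lambda$. In particular, $R\le C_1\Gamma\,r_E$.*
2. *There are a system with at most $\delta$ scalar blocks and a radius $R$ such that $\lambda_\star(R)\le\lambda$ and $R\ge\Gamma\,r_E/192$.*

*Proof.* We first show that
$$\frac1{4L}\le\Phi(\delta,\Gamma)\le\frac1L.\tag{19}$$
If $\delta\le\sqrt L$, then $\delta/\Gamma\le1$, and (19) follows from $y\ln2\le\ln(1+y)\le y$ on $[0,1]$. Otherwise, let $y:=\delta/\sqrt L>1$. Then $\sqrt y\le\delta/\Gamma\le y$, and (19) follows from $\frac14\ln(ey)\le\ln(1+\sqrt y)$ and $\ln(1+y)\le\ln(ey)$.

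For part 1, take $\kappa=C_1\Gamma$. Since $\kappa^2\Phi$ decreases in $\kappa$, we have $C\Phi(\delta,\kappa)\le1/L$. Then (16) gives $\rho_E(R/\kappa)^2\le\lambda^2(2-\lambda)<\lambda$.

For part 2, suppose $\Gamma\ge96$ and apply Theorem 2 with $R=\kappa=\Gamma/96$. Then $r_E\le1$, and
$$\Phi(\delta,\kappa)/384\ge6/L\ge\lambda^{-2}-1,$$
so $\lambda_\star(R)\le\lambda$. If $\Gamma<96$, take the scalar system $x_{k+1}=\Delta_kx_k$ and $R=\lambda$. It has $r_E\le1$ and $R\ge\frac12$. $\square$

The disturbance and the constraints can be included through one additional block.

**Corollary 2.** *Let $\mathcal C=-\mathcal C$ and $\lambda\in[\frac12,1)$. Let $\Omega=-\Omega$ be compact and convex with nonempty interior. Suppose that every $x\in\Omega$ admits an input with $(x,u)\in\mathcal C$ whose successor under (2) lies in $\lambda\Omega$, for all $\Delta\in\mathcal D_R$ and $\|w\|\le1$. Then the offline problem (3) is feasible with*
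$$r=\frac R\kappa,\qquad\bar w=\frac1\kappa\sqrt{\frac{1-\lambda}{n_x+n_u}},\qquad\text{where }\kappa:=C_1\Gamma\Big(\delta+1,\frac1{1-\lambda}\Big).$$

*Proof.* Let $\nu:=\sqrt{n_x+n_u}$. By John's theorem, there is a matrix $E$ such that $\|E(x,u)\|\le1$ on $\mathcal C$, and $\|E(x,u)\|\le1/\nu$ implies $(x,u)\in\mathcal C$. Replace the disturbance by an extra block with $q^0:=E(x,u)$ and $B_0:=B_w/R$.

The set $\Omega$ remains $\lambda$-contractive, so the augmented system has $\lambda_\star(R)\le\lambda$. By Corollary 1, it satisfies (4) with $r=R/\kappa$ and $\rho^2=\lambda$. Scale $(Q,t)$ so that $t_0=\nu^{-2}$.

The diagonal block of (4) belonging to $q^0$ gives $\|E(x,Kx)\|\le1/\nu$ on the ellipsoid, which is the second line of (3). Delete the rows and columns of $q^0$, divide by $\lambda$, and rename $t_j/\lambda$ as $t_j$. The coefficient of $B_wB_w^\top$ becomes $1/(\lambda\kappa^2\nu^2)$, which is at least $\bar w^2/(1-\lambda)$. The first line of (3) therefore holds with $\tau_1=\lambda$ and $\tau_3=1-\lambda$. $\square$

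No optimality is claimed for the disturbance level in Corollary 2.

## 5 Examples

The first two examples prove Theorem 2. In both, the actuators produce uncertain side effects, and a nonlinear controller chooses those whose side effects are almost tangent to the Euclidean ball. The third example compares nonlinear and linear feedback directly.

### 5.1 Rotating system with few actuators

Let $x\in\mathbb R^2$. For $j=1,\dots,\delta$, let $v_j$ be the unit vector at the angle $\pi j/\delta$, and let $v_j^\perp$ be a unit normal to it. With $O$ the rotation by $1/(2\kappa)$, consider
$$x^+=O\Big(x+\sum_{j=1}^\delta(v_j+\Delta^jv_j^\perp)u_j\Big).$$
Here $q=u$, $A=O$ and $B_j=Ov_j^\perp$. The matrices $X=I$, $S=O$ and $G_j=-v_j^\top$ satisfy (6) with $\rho=r=1$. Hence $\rho_E(1)\ge1$.

Now let $|\Delta^j|\le\kappa$. The controller applies $u=0$ unless $x$ is within the angle $1/(4\kappa)$ of some $\pm v_j$. In that case it uses only this actuator, with
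$$u_j=-\alpha\|x\|\operatorname{sign}(v_j^\top x),\qquad\alpha:=1/(4\kappa^2).$$
If $\phi\le1/(4\kappa)$ is the angle in question, then
$$\frac{\|x^+\|^2}{\|x\|^2}\le1-2\alpha\cos\phi+2\alpha\kappa\sin\phi+\alpha^2(1+\kappa^2)\le1-\alpha+2\alpha^2\kappa^2=1-\frac1{8\kappa^2}.$$

An idle step preserves the norm and rotates the state by the width of one activation window. The windows are spaced by $\pi/\delta$. The controller therefore acts at least once in every $n:=1+\lfloor2\pi\kappa/\delta\rfloor$ steps, and $n\le8\max\{1,\kappa/\delta\}$. Thus
$$\lambda_\star(\kappa)^2\le\Big(1-\frac1{8\kappa^2}\Big)^{1/n}\le\Big(1+\frac{\min\{1,\delta/\kappa\}}{64\kappa^2}\Big)^{-1}.$$
If $\delta<200\kappa$, then $\ln(1+\delta/\kappa)\le6\min\{1,\delta/\kappa\}$. This proves Theorem 2 in that range.

### 5.2 Integrators with many actuators

Let $\delta\ge200\kappa$ and $m:=\lfloor\log_{200}(\delta/\kappa)\rfloor\ge1$. The state $x=(x^1,\dots,x^m)\in\mathbb R^{2m}$ consists of $m$ planar components. Let $\mathcal V$ be a $\frac12$-net of the unit sphere with at most $5^{2m}$ points. Its convex hull contains the ball of radius $\frac12$, so every $x$ can be written as
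$$x=\sum_{v\in\mathcal V}c_vv,\qquad\sum_v|c_v|\le2\|x\|.\tag{20}$$

Set $n:=\lceil2\pi\kappa\rceil\le8\kappa$. For $l=1,\dots,n$, let $e_{i,l}$ be the unit vector at the angle $\pi l/n$ in the $i$-th plane. There is one scalar block for each triple $(v,i,l)$. The number of blocks is at most $8\kappa m\,25^m\le200^m\kappa\le\delta$.

The input space is the linear space of arrays $(u_{v,i,l})$ for which $\bar u_v:=\sum_lu_{v,i,l}$ does not depend on $i$. A choice of basis identifies it with $\mathbb R^{n_u}$. The system is
$$x^+=x+\sum_v\bar u_vv+\frac1m\sum_{v,i,l}\Delta^{v,i,l}u_{v,i,l}\,e_{i,l},\qquad q^{v,i,l}=u_{v,i,l}.$$
Take $X=S=I$ and $G_{v,i,l}=-v^\top/m$. Then $q^\top G=-\sum_v\bar u_vv^\top=-(Bu)^\top$ for every input. Moreover, $\|G_{v,i,l}\|_F=1/m=\|B_{v,i,l}^\top X\|_F$. Thus (6) holds with $\rho=r=1$, and $\rho_E(1)\ge1$.

Now let the radius be $\kappa$, and by homogeneity let $\|x\|=1$. In each plane, choose $l(i)$ with
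$$|e_{i,l(i)}^\top x|\le\frac\pi{2n}\|x^i\|\le\frac{\|x^i\|}{4\kappa}.$$
For $\alpha\in(0,1]$, set $u_{v,i,l(i)}:=-\alpha c_v$ and set all other entries to zero. Then $x^+=(1-\alpha)x+\zeta$, where $\zeta=\sum_i\zeta_ie_{i,l(i)}$ and $|\zeta_i|\le2\alpha\kappa/m$. Hence $\|\zeta\|^2\le4\alpha^2\kappa^2/m$ and $|x^\top\zeta|\le\alpha/2$. With $s:=m/\kappa^2$,
$$\|x^+\|^2\le(1-\alpha)^2+\alpha(1-\alpha)+4\alpha^2/s=1-\alpha+4\alpha^2/s.$$
If $s\le8$, the choice $\alpha=s/8$ gives $1-s/16$. If $s>8$, the choice $\alpha=1$ gives $4/s$. In both cases,
$$\lambda_\star(\kappa)^2\le\Big(1+\frac m{16\kappa^2}\Big)^{-1}.$$
Since $\ln(1+\delta/\kappa)\le\ln(2\cdot200^{m+1})\le12m$, the proof of Theorem 2 is complete. $\square$

### 5.3 Comparison with all static linear gains

The factor $\sqrt{\ln\delta}$ persists even if linear gains are judged by their true worst-case behavior.

**Proposition 5.** *For every $m\ge1$, there is a system (2) with at most $5^m$ blocks such that $\lambda_\star(\frac18)\le\frac12$, while no feedback $u=Kx$ is robustly exponentially stabilizing at the radius $r=\sqrt{\pi/(2m)}$.*

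*Proof.* Let $\mathcal V$ be a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points, and consider
$$x^+=2x+\sum_{v\in\mathcal V}(v+\Delta^v)u_v,\qquad\Delta^v\in\mathbb R^{m\times1}.$$
With $c_v$ as in (20), the input $u_v=-2c_v$ gives $\|x^+\|\le\frac12\|x\|$ at the radius $\frac18$.

Suppose that $u_v=K_vx$ is robustly exponentially stabilizing at the radius $r$. Nominal stability gives $|\operatorname{tr}(2I+BK)|<m$, so $\sum_v\|K_v\|\ge|\operatorname{tr}BK|>m$. The mean of $|K_vx|$ over the unit sphere is at least $\sqrt{2/(\pi m)}\,\|K_v\|$. Some unit vector $\bar x$ therefore satisfies $r\sum_v|K_v\bar x|>1$.

The successors of $\bar x$ then fill a ball of radius greater than one around the nominal successor $y$. In particular, they include $y\pm\bar x$. Proposition 2, applied to the closed loop, gives a norm with $N(y\pm\bar x)<N(\bar x)$. This contradicts $2N(\bar x)\le N(y+\bar x)+N(y-\bar x)$. $\square$

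Together with Corollary 1, this quantifies the effect observed in [11, 12] for the present uncertainty class. Compare the radius at which a causal controller achieves the rate $\frac12$ with the radius that static linear feedback can stabilize. The worst-case ratio grows exactly as $\sqrt{\ln\delta}$.

## 6 Conclusion and Outlook

The ellipsoidal offline design was compared with the best causal controller for systems with independent, memoryless, time-varying full blocks. Its worst-case conservatism was determined up to universal constants, jointly in the number of blocks and the reduction of the uncertainty. At a fixed convergence rate, no exponentially stabilizing MPC scheme can tolerate more than $O(\sqrt{1+\ln\delta})$ times the ellipsoidal radius, whatever the system order. For slow closed loops the gap can be large, as described by (1).

The examples attain the bound while using the Euclidean ball as their invariant set. This suggests that nonlinear input allocation inside an ellipsoidal tube may be more useful than a more complex tube shape. Two questions remain open. The first is the corresponding bound for repeated scalar blocks, for which the derivation of (9) does not apply. The second is a comparison of the regions of attraction of the online controllers, which the offline results given here do not address.

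## Appendix A: Proofs

### A.1 Background lemmas

For Lemma 1, a congruence reduces the claim to $W=I$. Then choose $K$ so that $Z+EK$ is the orthogonal projection of $Z$ onto $\ker E^\top$.

The first inequality of Lemma 2(1) follows from the symmetry of $\xi$ and the triangle inequality. Let $c_i$ be the eigenvalues of $W^\top W$. If $\sum_ic_i=1$, concavity gives $(\sum_ic_i\xi_i^2)^{1/2}\ge\sum_ic_i|\xi_i|$, which proves the second inequality. For part 2,
$$\Pr(\|W\xi\|\le s)\le\sqrt e\;\mathbb E\,e^{-\|W\xi\|^2/(2s^2)}=\sqrt e\prod_i(1+c_i/s^2)^{-1/2}\le\sqrt e\,s.$$
Part 3 is Nelson's hypercontractive inequality applied to an affine function [20, Chapter 5].

For Lemma 3, the operator $\mathcal T_S$ is a conditional expectation between two standard Gaussian vectors. It therefore preserves order and means, and it is a contraction in $L^2$. It maps the Hermite generating function $\exp(c^\top z-\|c\|^2/2)$ to the same function with $c$ replaced by $S^\top c$, and hence preserves each degree.

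### A.2 Proof of Proposition 2

Fix $\lambda_0$ with $\lambda_\star(R)<\lambda_0<\lambda$, and define
$$N(x):=\inf_\pi\ \sup_{k\ge0,\ \Delta_0,\Delta_1,\ldots\in\mathcal D_R}\lambda_0^{-k}\|x_k\|,\qquad x_0=x.$$
This is finite by Definition 1, and $N(x)\ge\|x\|$. For a fixed uncertainty sequence, $x_k$ is linear in the pair $(x_0,\pi)$. Thus $N$ is absolutely homogeneous and subadditive, so it is a norm.

For $x\ne0$, choose a policy whose value is at most $(\lambda/\lambda_0)N(x)$, and let $u$ be its first input. For each $\Delta_0$, the remainder of this policy is a policy for $x_1$ with value at most $\lambda N(x)$. For $x=0$, take $u=0$. $\square$

### A.3 Proof of Lemma 4

Define
$$\mathcal B_j:=\{z:\beta_j(z)^2<2\eta^2\gamma_j(z)^2\},\qquad a:=\max_j\mathbf 1_{\mathcal B_j}\,(1+48\pi\gamma_j^2).$$

*Pointwise inequality.* Outside $\mathcal B_j$ we have $\omega_j\le\beta_j$, and the claim follows from (10).

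Let $z\in\mathcal B_j$. Write $\omega_j(z)=\|Wz\|$, where
$$W=W_1+W_2,\qquad W_1:=\begin{bmatrix}\hat B_j/\sqrt2\\0\end{bmatrix},\qquad W_2:=\begin{bmatrix}0\\ \eta\hat G_j\end{bmatrix}.$$
Let $\Pi$ be the orthogonal projection onto the complement of $Wz\ne0$. The upper block of $Wz$ carries less than half of its squared norm. Therefore $\|\Pi W_1\|_F^2\ge\frac12\|W_1\|_F^2=\frac14$, and $\|\Pi W\|_F\ge\frac12-\eta\ge\frac14$.

Split $W(z+\eta\xi)$ into its signed component along $Wz$ and the length of its orthogonal part. Jensen's inequality for the Euclidean norm of these two numbers, followed by Lemma 2(1), gives
$$(\mathcal M\omega_j)(z)^2\ge\omega_j(z)^2+\eta^2\big(\mathbb E\|\Pi W\xi\|\big)^2\ge\omega_j(z)^2+\frac{\eta^2}{8\pi}.$$
On $\mathcal B_j$ we have $\omega_j^2\le2\eta^2\gamma_j^2$ and $a\ge1+48\pi\gamma_j^2$. Hence
$$(1+1/a)^2\omega_j^2\le\omega_j^2+\frac{3\omega_j^2}a\le\omega_j^2+\frac{\eta^2}{8\pi}.$$
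Thus $(1+a)\omega_j\le a\,\mathcal M\omega_j$ on $\mathcal B_j$.

*Mean of $a$.* Let $J:=\hat G_j^\top\hat G_j$, whose trace is at most one. Multiplying the standard Gaussian measure by $e^{\gamma_j^2/4}$ gives a measure of mass $\det(I-J/2)^{-1/2}\le\sqrt2$. After normalization, this measure is Gaussian with covariance $(I-J/2)^{-1}\succeq I$, so $\beta_j^2$ has mean at least one under it. By Lemma 2(2),
$$\mathbb E\big[e^{\gamma_j^2/4}\,\mathbf 1_{\{\beta_j\le s\}}\big]\le\sqrt{2e}\,s.$$
On the part of $\mathcal B_j$ where $i-1\le\gamma_j^2<i$, we have $\beta_j\le\eta\sqrt{2i}$. Summing over $i$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal B_j}e^{\gamma_j^2/8}\big]\le\sum_{i\ge1}e^{-(i-1)/8}\sqrt{2e}\;\eta\sqrt{2i}=:C_3\eta.$$

Finally, let $Y:=\max_j\mathbf 1_{\mathcal B_j}(1+\gamma_j^2/8)$. Then $a\le384\pi Y$ and $e^Y\le1+e\sum_j\mathbf 1_{\mathcal B_j}e^{\gamma_j^2/8}$. Jensen's inequality and $eC_3\ge1$ give
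$$\mathbb Ea\le384\pi\ln(1+eC_3\delta\eta)\le384\pi eC_3\ln(1+\delta\eta).\qquad\square$$
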